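\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1:}}
\newcommand{\done}{\hfill\rule{.1in}{.1in}\smallskip}

\title{\LARGE\bf Message Dimensions for Time-Invariant Distributed Control of
Multi-Channel Linear Systems Without Loss of Performance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to a doubling and two extra scalars per link, how
many signals the agents controlling a multi-channel linear system must exchange
if linear time-invariant distributed control is to lose no performance. The
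neighbor graph may be any fixed, strongly connected directed graph. In
continuous time the reference is strictly proper centralized control. In
discrete time, with known constant transmission delays, it is control limited
only by the time information takes to cross the network. The answer is a rank
test which is independent of the process dynamics and can be run in randomized
polynomial time. If link dimensions $c$ pass the test, then dimensions $2c+2$
suffice, for every plant, to match every stable reference closed loop to any
accuracy in the $H_2$ and $H_\infty$ norms, with internal stability. If they
fail, then every jointly controllable, jointly observable process has a
performance criterion for which the reference cost is zero and the cost with
dimensions $c$ is bounded away from zero. As an application, for
continuous-time systems with $m$ scalar channels on a bounded-degree directed
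expander, $\Theta(\sqrt{\min\{n,m\}})$ signals per link are necessary and
sufficient to match all reference controllers of order $n$. In discrete time a
square grid of scalar channels needs $\Theta(\sqrt m)$ signals per link when its
delays are equal, and can need $\Theta(m)$ when they are not.
\end{abstract}

\begin{IEEEkeywords}
Multi-channel linear systems, distributed optimal control, message dimension,
network coding, transmission delays.
\end{IEEEkeywords}

\section{Introduction}\label{intro}

Agents which communicate over a strongly connected graph can stabilize any
jointly controllable, jointly observable linear system, at any rate they like
\cite{lwfm}. The purpose of this paper is to find out how much they must say to
each other in order to control the system {\em well}. The {\em process} to be
controlled has $m\geq2$ channels and is described either by
\begin{equation}\label{ct}
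\dot x=Ax+\sum_{i=1}^mB_iu_i,\qquad y_i=C_ix,
\end{equation}
or by the discrete-time equations in which $x(t+1)$ replaces $\dot x$. Agent $i$
measures $y_i\in\R^{q_i}$ and sets $u_i\in\R^{p_i}$, where $p_i,q_i\geq1$. Write
$u\in\R^p$ and $y\in\R^q$ for the stacked signals and $B$, $C$ for the
corresponding matrices. The process is {\em jointly controllable and jointly
observable} if $(A,B)$ is controllable and $(C,A)$ is observable. The scalar
components of $u$ will be called {\em actuators} and those of $y$ {\em sensors}.

The agents are the vertices of a fixed, strongly connected {\em neighbor graph}
$\N$, from which self-arcs are omitted. The arcs of $\N$ are partitioned into
{\em links}, and the arcs of a link all have the same tail, called its sender.
Link $e$ carries a sub-state $x_e\in\R^{c_e}$ of its sender's controller to the
head of each of its arcs. Here $c_e\geq1$. One link per agent gives the broadcast
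architecture of \cite{lwfm}, and one link per arc gives point-to-point
communication. Nothing else is transmitted, so a measurement which is to be
shared must occupy a component of some $x_e$. In discrete time each arc has a
known constant transmission delay, which is a nonnegative integer, and the arc's
{\em lag} is this delay plus one. The extra unit is the time taken to update
$x_e$. In continuous time there are no delays and every lag is defined to be one.

A {\em distributed controller with dimensions $c=(c_e)$} consists of one
finite-dimensional, linear, time-invariant system for each agent. The inputs of
agent $i$'s system are $y_i$ and the sub-states it receives, and its output is
$u_i$. No limit is placed on the number of states which an agent keeps to itself.

\subsection{The Problem}\label{problem}

To speak of performance one needs a disturbance $w$ and a regulated output $z$.
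A {\em plant} is any system of the form
\begin{equation}\label{plant}
\begin{split}
\dot x&=Ax+Bu+B_ww,\qquad y=Cx+D_ww,\\
z&=C_zx+D_{zu}u+D_{zw}w,
\end{split}
\end{equation}
or its discrete-time counterpart, with $u$ and $y$ divided among the agents as
above. Its order is arbitrary. A controller {\em stabilizes} the plant if the
whole closed loop, including all controller states and delay lines, is
exponentially stable. A transfer matrix $K$ stabilizes the plant if its minimal
realization does, and $T_K$ then denotes the closed-loop transfer matrix from
$w$ to $z$. The $H_2$ norm of $T_K$ measures the response to noise, and its
$H_\infty$ norm measures, among other things, robustness to unmodeled dynamics.

Distributed controllers will be compared with a {\em reference class} $\K$ of
real rational $p\times q$ matrices. In continuous time, $\K$ consists of all
strictly proper ones. Thus the reference is centralized control. In discrete
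time, let $d_{jk}$ be the least total lag of a path from the owner of sensor $k$
to the owner of actuator $j$, with $d_{jk}=0$ when the owners coincide. Then $\K$
consists of all $K$ whose $jk$th entry has relative degree at least $d_{jk}$.
Every distributed controller has its transfer matrix in this class, however
large its dimensions may be.

Call the dimensions $c$ {\em lossless} if for every plant, every $K\in\K$ which
stabilizes it, and every $\eps>0$, there is a stabilizing distributed controller
with dimensions $c$ whose closed-loop transfer matrix $T$ satisfies
\begin{equation}\label{match}
\|T-T_K\|_2+\|T-T_K\|_\infty<\eps .
\end{equation}

\noindent{\em Message Dimension Problem:} Given the neighbor graph, its links and
lags, and the channel sizes $p_i$ and $q_i$, decide which dimensions are lossless,
and construct the controllers which make them so.

\subsection{Summary}

In \S\ref{main} a matrix-valued function $\Psi$ is associated with the network
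and the dimensions $c$. Theorem \ref{thm:main}, the main result, says that $c$ is
not lossless if the Jacobian of $\Psi$ has generic rank less than $pq$, and that
$2c+2$ is lossless if the rank is $pq$. Both the test and the construction use
only linear algebra. Consequently the least lossless dimension common to all
links can be located in an interval $[\rho,2\rho+2]$ in randomized polynomial
time.

A similar test for continuous-time controllers of order $n\leq m$ is given in
\S\ref{order}, with $4c+2$ in place of $2c+2$. It is used to show that, for scalar
channels on a bounded-degree directed expander, the number of signals needed on
each link is of exact order $\sqrt n$. In \S\ref{useless} it is shown that the
loss caused by too few signals can be nearly total. For stable continuous-time
processes there are then criteria on which no distributed controller does much
better than $u=0$. The role of delays is examined in \S\ref{delays}.

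\subsection{Background}

Without communication, the obstacle to stabilization is the fixed spectrum
\cite{wd,cm,ac}. Liu, Wang, Fullmer and Morse \cite{lwfm} give dimensions for the
shared sub-states which suffice to remove it, and they treat transmission delays
in discrete time. They close by observing that design metrics other than
convergence rate are not addressed. That observation is the starting point here.
Their bound asks for no messages when there are no fixed eigenvalues, whereas the
obstruction found below is present for every process. Park and Sahai \cite{ps}
relate fixed eigenvalues to cut ranks of linear networks, again for the purpose of
stabilization. The observer-based design in \cite{lwfm} and the later designs in
\cite{kls,zycp} exchange vectors as large as the process state.

Work on optimal distributed control usually restricts who may use which
measurement and when \cite{rl,ld,shin}. It does not limit the number of signals on
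a link. Under quadratic invariance, optimization over the discrete-time class $\K$
is convex \cite{rl,ld}, and Theorem \ref{thm:main} says what the links must carry
to implement such designs. Realization on a network without unstable hidden modes
is studied in \cite{ve,lkr}, also without a limit on dimensions.

Several ideas are borrowed from elsewhere. Formula (\ref{phi}) and the generic
multicast argument in \S\ref{sqrt} are those of Koetter and M\'edard \cite{km}.
Related representations of constant matrices on graphs appear in \cite{ceg}.
Appuswamy and Franceschetti \cite{af} decide by Gr\"obner bases whether an acyclic,
single-receiver network can compute one given linear function, and show that cut
conditions do not suffice. The contrast between connectivity and the number of
free coefficients goes back to Valiant \cite{valiant}. Jacobian tests entered
system theory with \cite{hm}. The derivative of a circuit is computed by a forward
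and a backward pass in \cite{bs}, and a doubling which passes from generic tensors
to all tensors is used in \cite{bt}. A controller, however, must be reproduced at
all frequencies at once, with no added delay and no unstable hidden mode. What is
shown here is that a test on one constant matrix secures all of this.

\section{Lossless Distributed Control}\label{main}

Continuous and discrete time will be treated together. The transform variable is
written $s$ in both cases, and
\[
h=\frac1{s+1}\ \text{ in continuous time},\quad
h=\frac1s\ \text{ in discrete time}.
\]
A point of the complex plane is {\em unstable} if $\operatorname{Re}s\geq0$ or
$|s|\geq1$, respectively. At such points $0<|h|\leq1$, while $s=\infty$ corresponds
to $h=0$. Hence a rational function of $h$ with no pole in $|h|\leq1$ is a proper,
stable function of $s$.

\subsection{The Rank Condition}\label{rank}

Call each scalar component of each $x_e$ a {\em wire}, and let $\ell=\sum_ec_e$.
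Consider matrices
\[
\Theta=\begin{bmatrix}W&Y\\U&Z\end{bmatrix}_{(\ell+p)\times(\ell+q)}
\]
with rows indexed by the wires and actuators and columns indexed by the wires and
sensors. Position $(a,b)$ is {\em free} if the agent who sends wire $a$, or owns
actuator $a$, also receives wire $b$, or owns sensor $b$. Let $\mu$ be the number
of free positions. A matrix is {\em admissible} if it vanishes in all other
positions. For a free position, let $\nu_{ab}$ be the lag of the arc over which
the agent receives $b$, with $\nu_{ab}=0$ if $b$ is a sensor. Write $\Theta[h]$ for
the matrix with entries $h^{\nu_{ab}}\Theta_{ab}$, and similarly for its blocks.

The equations $v=W[h]v+Yy$ and $u=U[h]v+Zy$ describe a network in which wire $a$
carries $hv_a$. Its transfer matrix is
\begin{equation}\label{phi}
\Phi(\Theta,h)=Z+U[h](I-W[h])^{-1}Y .
\end{equation}
In any distributed controller a wire is a state variable. Its transfer function
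from its sender's inputs is therefore $h$ times a proper function. Thus the
transfer matrix of every distributed controller with dimensions $c$ has the form
\begin{equation}\label{all}
K(s)=\Phi(\Theta(s),h)
\end{equation}
with $\Theta(s)$ admissible, rational and proper.

For constant admissible $\Theta$, define the $p\times q$ matrix $\Psi(\Theta)$ as
follows. In continuous time,
\[
\Psi(\Theta)=\Phi(\Theta,1)=Z+U(I-W)^{-1}Y .
\]
In discrete time, expand (\ref{phi}) in powers of $h$. Its $jk$th entry is a sum
over routes from sensor $k$ to actuator $j$, each multiplied by $h$ to the power of
its total lag. It is therefore divisible by $h^{d_{jk}}$. Set
\[
\Psi_{jk}(\Theta)=h^{-d_{jk}}\Phi_{jk}(\Theta,h)\big|_{h=0},
\]
which is the sum over the fastest routes alone.

The dimensions $c$ are said to satisfy the {\em rank condition} if the
$pq\times\mu$ Jacobian of $\Psi$ with respect to the free entries has rank $pq$ at
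some real admissible $\Theta$. It then has this rank at almost every such
$\Theta$.

\begin{remark}\label{affine}
By the chain rule, the rank condition holds if there is an admissible $\Theta(M)$,
affine in $M\in\R^{p\times q}$, with $\Psi(\Theta(M))=M$. In particular it holds
when every $c_e=q$, since each measurement can then be forwarded to all agents
along a tree of fastest paths.
\end{remark}

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Suppose that $\N$ is strongly connected. The following hold in continuous time, and
in discrete time with any constant transmission delays.
\begin{enumerate}
\item[(i)] If $c$ satisfies the rank condition, then the dimensions $2c_e+2$ are
lossless.
\item[(ii)] If it does not, then $c$ is not lossless. In fact, for every jointly
controllable, jointly observable process there is a proper stable matrix $Q_0$ such
that the plant obtained by setting
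\begin{equation}\label{mm}
y=Cx+w,\qquad z=u-Q_0w
\end{equation}
has $T_K=0$ for some stabilizing $K\in\K$, while $\|T\|_2$ and $\|T\|_\infty$ are
both bounded away from zero over all stabilizing distributed controllers with
dimensions $c$.
\end{enumerate}
\end{theorem}

Remark \ref{affine} and part (i) show that large enough dimensions are always
lossless. In discrete time, then, $\K$ yields the same closed loops, up to closure,
as distributed control with messages of unlimited size.

Suppose that all links have a common dimension. Let $r^*$ be its least lossless
value and $\rho$ its least value satisfying the rank condition.

\begin{corollary}\label{cor}
The bounds $\rho\leq r^*\leq2\rho+2$ hold. The number $\rho$ can be found, with high
probability, in time polynomial in $m$, $p$, $q$ and the bit length of the lags.
\end{corollary}

Part (i) of the theorem rests on an exact realization result.

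\begin{proposition}\label{real}
Suppose that $c$ satisfies the rank condition. In discrete time put
$\delta_{jk}=d_{jk}$. In continuous time put $\delta_{jk}=\delta$, where $\delta$ is
a sufficiently large integer depending only on the network and $c$. Let $K$ be a
real rational matrix such that
\begin{enumerate}
\item[(a)] each $h^{-\delta_{jk}}K_{jk}$ is proper, and
\item[(b)] each unstable pole of $K$ is simple and has a residue of rank one.
\end{enumerate}
Then $K$ is the transfer matrix of a stabilizable and detectable distributed
controller with dimensions $2c+2$. If $K$ is stable, dimensions $2c$ suffice.
\end{proposition}

The difficulty is that (\ref{all}) is nonlinear in $\Theta$. Even if it can be
solved at each value of $s$, there is no reason for the solutions to fit together
into a stable rational function. The remedy is to build a network whose transfer
matrix is the {\em derivative} of $\Phi$. This takes two copies of each wire and
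leaves an equation which is linear in the unknown dynamics.

\subsection{Analysis}\label{analysis}

For a real admissible $\Theta$ define
\begin{align*}
L(h)&=\begin{bmatrix}U[h](I-W[h])^{-1}&I_p\end{bmatrix},\\
R(h)&=\begin{bmatrix}(I-W[h])^{-1}Y\\I_q\end{bmatrix}.
\end{align*}
Differentiating (\ref{phi}) shows that the derivative of $\Phi(\cdot,h)$ at $\Theta$
in an admissible direction $X$ is $L(h)X[h]R(h)$. Write
$\bar\delta=\max_{j,k}\delta_{jk}$. Three lemmas are needed.

\begin{lemma}\label{inverse}
Suppose that the rank condition holds. Then $\delta$ and a real admissible $\Theta$
can be chosen so that $I-W[h]$ is nonsingular for $|h|\leq1$ and every stable $K$
satisfying (a) can be written as
\begin{equation}\label{lin}
K=L(h)X[h]R(h)
\end{equation}
with $X=X(s)$ admissible, real rational, proper and stable.
\end{lemma}

\pf{Lemma \ref{inverse}}
Start with a real $\Theta$ at which the Jacobian of $\Psi$ has rank $pq$. Let $J(h)$
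be the $pq\times\mu$ matrix of the map $X\mapsto L(h)X[h]R(h)$, and obtain
$\hat J(h)$ from it by dividing row $jk$ by $h^{\delta_{jk}}$.

We claim that $\hat J$ has a real rational right inverse with no pole at $h=0$. In
discrete time, $\hat J$ is regular at $0$ and $\hat J(0)$ is the Jacobian of $\Psi$.
It is enough to invert a $pq\times pq$ submatrix which is nonsingular at $0$. In
continuous time the Jacobian is $J(1)$, so $J$ has a rational right inverse $J^+$.
Then $h^\delta J^+$ is a right inverse of $\hat J$, and it is regular at $0$ for all
large $\delta$. This proves the claim.

Since $W[0]=0$, there is an $\eta>0$ such that neither this right inverse nor
$(I-W[h])^{-1}$ has a pole in $|h|\leq\eta$. Now replace $\Theta$ by $\Theta[\eta]$.
The new $W[h]$, $L(h)$ and $R(h)$ are the old ones evaluated at $\eta h$. The new
$\hat J(h)$ is the old $\hat J(\eta h)$ with its rows and columns multiplied by
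powers of $\eta$. So $I-W[h]$ is now nonsingular on $|h|\leq1$, and $\hat J$ has a
right inverse with no pole there.

If $K$ is stable and satisfies (a), the functions $h^{-\delta_{jk}}K_{jk}$ are proper
and stable. Applying the right inverse to them gives the free entries of $X$.\done

\begin{lemma}\label{layers}
With $\Theta$ and $X$ as in Lemma \ref{inverse}, the matrix (\ref{lin}) is the
transfer matrix of a distributed controller with dimensions $2c$, all of whose modes
are stable.
\end{lemma}

\pf{Lemma \ref{layers}}
Take two copies of the wires, carrying $hv^1$ and $hv^2$, where
\begin{align}
v^1&=W[h]v^1+Yy,\label{l1}\\
\begin{bmatrix}v^2\\u\end{bmatrix}
&=\begin{bmatrix}W[h]\\U[h]\end{bmatrix}v^2
+X[h]\begin{bmatrix}v^1\\y\end{bmatrix}.\label{l2}
\end{align}
Because $\Theta$ and $X$ are admissible, each row involves only signals available to
the agent responsible for it, with the lags at which they arrive. Each agent realizes
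its entries of $X$ minimally. By (\ref{l1}), the vector on which $X[h]$ acts is
$R(h)y$. Eliminating $v^2$ from (\ref{l2}) then gives $u=L(h)X[h]R(h)y$.

The controller is a cascade of the first copy of the network, the stable filters $X$,
and the second copy. Each copy is an interconnection of stable blocks $h$ through
constant gains. An unstable mode $\lambda$ of a copy would thus give a nonzero solution
of $v=W[h(\lambda)]v$. This is impossible because $|h(\lambda)|\leq1$.\done

An unstable $K$ cannot be handled in the same way. Its poles would appear in the
filters of many agents, and the surplus copies would be unstable hidden modes.
Instead, all of the unstable dynamics will be placed in one scalar system.

\pf{Proposition \ref{real}}
The stable case follows from Lemmas \ref{inverse} and \ref{layers}. Otherwise let
$\Lambda$ be the set of unstable poles of $K$. Write the residue at $\lambda\in\Lambda$
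as $\xi(\lambda)\zeta(\lambda)'$, where $'$ denotes transposition. Choose the vectors
so that conjugate poles have conjugate vectors and real poles have real ones. Put
\[
g(s)=\sum_{\lambda\in\Lambda}\frac1{s-\lambda}.
\]

Pick a root agent, a spanning tree of $\N$ directed towards it, and another directed
away from it. Pass sensor $k$ through a filter $h^{\bar\delta}b_k(h)$ and add the
results along the first tree. The root passes the sum through a minimal realization
of $g$ and sends the output down the second tree. The owner of actuator $j$ filters
what arrives by $a_j(h)$ and adds it to that actuator's signal. Each tree takes at
most one wire on any link. The transfer matrix $G$ of this arrangement has entries
\[
G_{jk}=a_j(h)h^{\sigma_j}\,g(s)\,h^{\tau_k+\bar\delta}b_k(h),
\]
where $\tau_k$ and $\sigma_j$ are the total lags along the two trees.

The numbers $h(\lambda)$, $\lambda\in\Lambda$, are distinct and nonzero. By Lagrange
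interpolation there are real polynomials $a_j$ and $b_k$ for which
\[
a_j(h)h^{\sigma_j}=\xi_j(\lambda),\qquad
h^{\tau_k+\bar\delta}b_k(h)=\zeta_k(\lambda)
\]
at each $h=h(\lambda)$. Then $K-G$ is stable and satisfies (a). Realize it with
dimensions $2c$ and connect it in parallel with $G$.

The resulting controller has transfer matrix $K$. Its only unstable modes are those of
$g$, and each occurs once. Each is a pole of $K$ and is therefore controllable and
observable. So the controller is stabilizable and detectable.\done

\begin{lemma}\label{approx}
Let $K\in\K$ stabilize a plant, and let $\eps>0$. Then some $\tilde K$ satisfying (a)
and (b) stabilizes the plant, and (\ref{match}) holds with $T=T_{\tilde K}$.
\end{lemma}

\pf{Lemma \ref{approx}}
In discrete time $K$ already satisfies (a). In continuous time replace $K$ by
$\varphi K$, where $\varphi=(1+\theta s)^{-\delta}$ and $\theta>0$ is small. To see
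the effect, write $u=\hat u+\tilde u$ with $\hat u=Ky$. The original closed loop,
with $\tilde u$ as an additional input, has the form
\[
z=T_Kw+T_{12}\tilde u,\qquad \hat u=T_{21}w+T_{22}\tilde u .
\]
All four matrices are proper and stable. Moreover $T_{21}$ and $T_{22}$ are strictly
proper, because $K$ is. The replacement amounts to setting $\tilde u=\psi\hat u$ with
$\psi=\varphi-1$, and $|\psi(\mathrm i\omega)|\leq\min\{2,\delta\theta|\omega|\}$.
Hence $\psi T_{21}$ and $\psi T_{22}$ tend to zero in both norms as $\theta\to0$. By
the small gain theorem the new loop is stable for small $\theta$. The change in $T_K$
is $T_{12}(I-\psi T_{22})^{-1}\psi T_{21}$, which tends to zero in both norms.

It may now be assumed that (a) holds. Let $K_u$ be the sum of the principal parts of
$h^{-\bar\delta}K$ at its unstable poles. Then $K_s=K-h^{\bar\delta}K_u$ is stable and
satisfies (a). Realize $K=K_s+h^{\bar\delta}K_u$ from minimal realizations of its
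parts. Since $h$ vanishes at no unstable point, this realization is stabilizable and
detectable, so it stabilizes the plant. Perturb the state matrix of $K_u$ slightly so
that its eigenvalues are distinct. The new transfer matrix satisfies (a) and (b). The
closed-loop state matrix changes slightly and the direct feedthrough does not change.
Stability is thus retained, and the change in $T_K$ is as small as desired in both
norms.\done

\pf{Theorem \ref{thm:main}}
If $\tilde K$ stabilizes a plant, so does every stabilizable and detectable realization
of $\tilde K$, with the same closed-loop transfer matrix. Part (i) therefore follows
from Lemma \ref{approx} and Proposition \ref{real}.

Suppose that the rank condition fails. Rational functions over $\R$ whose Jacobian
nowhere has full row rank are algebraically dependent. So there is a nonzero real
polynomial $f$ on $\R^{p\times q}$ with $f(\Psi(\Theta))\equiv0$. Let $K$ be the transfer
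matrix of any distributed controller with dimensions $c$. In continuous time,
(\ref{all}) reads $K(s)=\Psi(\Theta(s)[h])$, so
\begin{equation}\label{fc}
f(K(s))\equiv0 .
\end{equation}
In discrete time, let $K^\circ$ be the matrix of values of $h^{-d_{jk}}K_{jk}$ at $h=0$.
By (\ref{all}), $K^\circ=\Psi(\Theta(\infty))$, so
\begin{equation}\label{fd}
f(K^\circ)=0 .
\end{equation}

Fix a jointly controllable, jointly observable process and put $P=C(sI-A)^{-1}B$. We
next find a stabilizing $K_0\in\K$ which violates these identities. In continuous time,
take a strictly proper stabilizing $K_*$ and a real $s_0>0$ which is a pole of neither
$P$ nor $K_*$. Put $K_0=K_*+hM$. This stabilizes the process for all small $M$, and $M$
can be chosen so that $f(K_0(s_0))\neq0$. In discrete time, the process preceded by
$\bar\delta+1$ unit delays is stabilizable and detectable. So there is a stabilizing
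$K_*$ whose entries have relative degree greater than $\bar\delta$. Put
$(K_0)_{jk}=(K_*)_{jk}+h^{d_{jk}}M_{jk}$, with $M$ small and $f(M)\neq0$. Then
$K_0^\circ=M$.

Define $Q_0=K_0(I-PK_0)^{-1}$, which is proper and stable. For the plant (\ref{mm}),
a controller $K$ gives
\[
T=Q-Q_0,\qquad Q=K(I-PK)^{-1},
\]
and $K=Q(I+PQ)^{-1}$. In particular $T_{K_0}=0$. Suppose that $T\to0$ in either norm
along a sequence of stabilizing distributed controllers with dimensions $c$. In
continuous time this implies $Q(s_0)\to Q_0(s_0)$. Since $I+PQ_0=(I-PK_0)^{-1}$ is
nonsingular at $s_0$, it follows that $K(s_0)\to K_0(s_0)$, contrary to (\ref{fc}). In
discrete time, each Markov parameter of $Q$ converges to that of $Q_0$. Because $P$ is
strictly proper, each Markov parameter of $K$ is a polynomial in finitely many of those
of $Q$. Hence $K^\circ\to M$, contrary to (\ref{fd}).\done

\pf{Corollary \ref{cor}}
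The inequalities are immediate from the theorem. By Remark \ref{affine}, only the
dimensions $1,\ldots,q$ need be tested. In continuous time the Jacobian is the matrix of
$X\mapsto L(1)XR(1)$. In discrete time, column $k$ of $\Psi$ is given by the
continuous-time formula after deleting every arc which lies on no fastest path from the
owner of sensor $k$. So the Jacobian can again be evaluated by matrix inversion. After
denominators are cleared, its maximal minors have degree $O(\ell pq)$. A nonzero
polynomial of degree $D$ vanishes with probability at most $D/H$ when its variables are
drawn independently and uniformly from $\{1,\ldots,H\}$ \cite{schwartz}. A random integer
$\Theta$ with entries of polynomial size therefore decides each test with high
probability.\done

\noindent{\bf Construction:} First a controller in $\K$ is designed by any method,
ignoring dimensions, and is adjusted as in Lemma \ref{approx}. Its unstable poles are
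assigned to one agent by means of the two trees. Next $\Theta$ is drawn at random and
scaled as in Lemma \ref{inverse}. This step does not involve the plant and need be done
only once for a given network. Finally the linear equation (\ref{lin}) is solved for the
stable remainder, and the agents run (\ref{l1}) and (\ref{l2}).

\section{Controllers of Prescribed Order}\label{order}

This section concerns continuous time. The usual $H_2$ and $H_\infty$ designs have the
order of the plant, which may be much less than the number of agents. Call $c$
{\em lossless at order $n$} if the requirement of \S\ref{problem} is met for all
$K\in\K$ of McMillan degree at most $n$.

\subsection{The Rank Condition at Order $n$}

Let $n\leq m$. Select any $n$ agents, and one sensor and one actuator belonging to each.
Let $\Psi^{\rm row}$ be the $n\times q$ submatrix of $\Psi$ corresponding to the selected
actuators, and $\Psi^{\rm col}$ the $p\times n$ submatrix corresponding to the selected
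sensors.

\begin{theorem}\label{thm:order}
Suppose that $\N$ is strongly connected, that time is continuous, and that $n\leq m$. If
$c$ is lossless at order $n$, then the Jacobians of $\Psi^{\rm row}$ and $\Psi^{\rm col}$
have generic ranks $nq$ and $pn$. If they have these ranks, then $4c+2$ is lossless at
order $n$.
\end{theorem}

\pf{Theorem \ref{thm:order}}
If one of the ranks is deficient, the polynomial $f$ in (\ref{fc}) can be taken to
involve only the entries of the corresponding submatrix. Repeat the proof of Theorem
\ref{thm:main}(ii) with a stable process, with $K_*=0$, and with $M$ zero outside this
submatrix. The controller $K_0=hM$ has degree at most $n$ and cannot be matched.

Now suppose that both ranks are full. The proof of Proposition \ref{real} did not require
every agent to own a sensor or an actuator. The proposition therefore applies to each of
the two submatrices, with a common $\delta$. Let $K=C_K(sI-A_K)^{-1}B_K$ be a stabilizing
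realization with $n$ states, adding decoupled stable states if necessary. After a small
perturbation, $A_K$ has distinct eigenvalues. As in Lemma \ref{approx}, $K$ may then be
replaced by $\varphi^2K=K_2K_1$, where
\[
K_1=\varphi\,(sI-A_K)^{-1}B_K,\qquad K_2=\varphi\,C_K .
\]
Realize $K_1$ with dimensions $2c+2$, so that its $n$ outputs are internal signals of the
selected agents. Realize the stable matrix $K_2$ with dimensions $2c$, using these signals
in place of the selected sensors. The unstable modes of the cascade are eigenvalues of
$A_K$, each occurring once. They are poles of $\varphi^2K$, because $(A_K,B_K,C_K)$
stabilizes the plant and $\varphi$ has no finite zero. Hence the cascade is a stabilizable
and detectable realization of $\varphi^2K$.\done

\subsection{A Square Root Law}\label{sqrt}

Suppose that the channels are scalar, so that $p=q=m$, and that all links have dimension
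$r$. If the in-degrees and out-degrees of $\N$ are at most $\Delta$, then each agent has at
most $\Delta r+1$ scalar inputs and as many outputs. Thus
\begin{equation}\label{count}
\mu\leq m(\Delta r+1)^2 .
\end{equation}
Such a graph is a {\em $(\Delta,\beta)$-expander}, where $\beta>0$, if at least
$\beta\min\{|S|,m-|S|\}$ arcs enter every vertex set $S$. Let $r^*(n)$ be the least $r$
which is lossless at order $n$, and put $r^*(\infty)=r^*$.

\begin{theorem}\label{thm:sqrt}
Suppose that time is continuous, that the channels are scalar, and that $\N$ is strongly
connected with degrees at most $\Delta$. Then for $1\leq n\leq\infty$,
\[
r^*(n)\geq\frac{\sqrt{\min\{n,m\}}-1}{\Delta}.
\]
If $\N$ is a $(\Delta,\beta)$-expander, then also $r^*(n)\leq\gamma\sqrt{\min\{n,m\}}$,
where $\gamma$ depends only on $\Delta$ and $\beta$.
\end{theorem}

On an expander, $r\geq1/\beta$ already lets every cut carry a matrix of full rank. So the
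lower bound cannot be seen from cut ranks. At the other extreme, exchanging copies of the
controller state would take $r=n$.

\pf{Theorem \ref{thm:sqrt}}
For $n\leq m$, Theorem \ref{thm:order} and (\ref{count}) give $mn\leq m(\Delta r+1)^2$
whenever $r$ is lossless at order $n$. This proves the lower bound, since $r^*(n)$ is
nondecreasing.

For the upper bound let $n\leq m$, $\kappa=\lceil\sqrt n\,\rceil$ and
$\alpha=\lceil\Delta/\beta\rceil$. Assume for the moment that each arc is a link. It will be
shown that the Jacobian of $\Psi^{\rm col}$ has full row rank when the dimension is
\[
r_0=\lceil\kappa/\beta\rceil+\alpha^2\Delta\kappa .
\]
The plan is to give each actuator a group of $\kappa$ agents who between them can determine
all $n$ selected measurements.

To form the groups, note that the number of arcs entering any vertex set is at most $\alpha$
times the number leaving it. By Hoffman's circulation theorem \cite{schrijver}, this is the
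condition for an integer circulation with values between $1$ and $\alpha$ to exist. Hence
there is a closed walk which uses every arc between $1$ and $\alpha$ times. It visits each
vertex at most $\alpha\Delta$ times. Mark one visit to each vertex $j$. Take the shortest
stretch of the walk which ends at this visit and contains $\kappa$ distinct vertices, and call
its vertex set $S_j$. A stretch has at most $\alpha\Delta\kappa$ positions, and different
stretches end at different positions. So each step of the walk lies in at most
$\alpha\Delta\kappa$ stretches, and each arc in at most $\alpha^2\Delta\kappa$. From the arcs
of the $j$th stretch choose a spanning tree of $S_j$ directed towards $j$. Reserve one wire for
$j$ on each arc of this tree.

There remain at least $\lceil\kappa/\beta\rceil$ wires on each arc. If $S\supset S_j$, the
number of these entering $S$ is at least
\[
\kappa\min\{\kappa,m-|S|\}\geq\min\{n,m-|S|\},
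\]
which is at least the number of selected sensors outside $S$. By the max-flow min-cut theorem
there are $n$ wire-disjoint paths to $S_j$, one from each selected sensor, with paths of length
zero allowed. Consider the $n$ signals at the ends of these paths, and the $n\times n$ matrix
which maps the selected measurements to them when $h=1$. Its determinant is a rational function
of the coefficients on the unreserved wires. It is not identically zero, because forwarding along
the paths makes the matrix the identity. One real choice of coefficients therefore makes these
determinants nonzero for all $j$ at once. Fix such a choice.

Given $M\in\R^{m\times n}$, the $j$th row of $M$ applied to the selected measurements is now a
combination of signals available within $S_j$, with weights linear in $M$. Add up its terms along
the tree reserved for $j$. This defines $\Theta(M)$, affine in $M$, with
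$\Psi^{\rm col}(\Theta(M))=M$. So the rank is full.

Reversing all arcs and transposing $\Theta$ interchanges sensors with actuators and transposes
$\Psi$. The reversed graph is again a $(\Delta,\beta)$-expander. Hence the Jacobian of
$\Psi^{\rm row}$ also has full row rank at dimension $r_0$. For general links, dimension
$\Delta r_0$ provides $r_0$ separate wires for each arc. Theorem \ref{thm:order} now gives
$r^*(n)\leq4\Delta r_0+2$. Finally, if $n=m$ then $\Psi^{\rm col}=\Psi$, so Theorem
\ref{thm:main} covers all larger orders.\done

\section{The Cost of Too Few Signals}\label{useless}

Theorem \ref{thm:main}(ii) leaves open the possibility that the loss, though positive, is always
a small part of what control has to offer. The next result rules this out when the number of free
positions falls short of $pq$ by a logarithmic factor.

\begin{theorem}\label{thm:loss}
There is an absolute constant $\gamma_0>0$ with the following property. Let the process
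(\ref{ct}) be continuous-time, stable and of order $n$. Let $0<\eps<1$, and suppose that
\begin{equation}\label{few}
\mu\log(2npq/\eps)\leq\gamma_0\eps^2pq .
\end{equation}
Then there is a matrix $M$ with entries $\pm1$ such that, for the plant (\ref{mm}) with $Q_0=hM$,
some stabilizing $K\in\K$ gives $T_K=0$, while every stabilizing distributed controller with
dimensions $c$ gives
\[
\|T\|_2^2\geq(1-\eps)\|Q_0\|_2^2 .
\]
\end{theorem}

Here $\|Q_0\|_2^2$ is the cost of $u=0$. For scalar channels and degrees at most $\Delta$,
condition (\ref{few}) holds whenever
\[
\Delta r+1\leq\eps\sqrt{\gamma_0m/\log(2nm^2/\eps)}.
\]
On expanders, for fixed $\eps$, $\Delta$ and $\beta$, a factor of order $\sqrt{\log(nm)}$ in $r$
thus separates nearly total loss on some criterion from no loss on any.

\pf{Theorem \ref{thm:loss}}
Since $P$ is stable, $K=Q_0(I+PQ_0)^{-1}$ is stabilizing and gives $T_K=0$, whatever $M$ may be.

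For a distributed controller, let $Q$ be the closed-loop transfer matrix from $w$ to $u$, and put
$F=(1+\mathrm i\omega)Q(\mathrm i\omega)$. For all but finitely many real $\omega$, the matrix
$Q(\mathrm i\omega)$ is obtained by solving the nonsingular system
\begin{align*}
\mathrm i\omega x&=Ax+Bu,& y&=Cx+w,\\
v&=Wv+Yy,& u&=Uv+Zy
\end{align*}
for some complex admissible $\Theta$. By Cramer's rule, the entries of $\operatorname{Re}F$ are
ratios of fixed real polynomials in the $2\mu+1$ variables $\operatorname{Re}\Theta$,
$\operatorname{Im}\Theta$ and $\omega$. The denominator is positive and the degrees are at most
$2(n+\ell+p+q)$. For small $\gamma_0$, (\ref{few}) gives $\ell,p,q\leq\mu\leq pq$, so the degrees
are at most $8npq$.

Let $\bar F$ be $\operatorname{Re}F$ with its entries clipped to $[-1,1]$. Obtain $\hat F$ by
rounding these down to multiples of $1/t$, where $t=\lceil4/\eps\rceil$. Then $\hat F$ is determined
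by the signs of $(2t+1)pq\leq11pq/\eps$ polynomials of degree at most $8npq$. Warren's theorem
\cite{warren}, in the form which allows zero signs \cite{alon}, implies that $N$ real polynomials of
degree at most $D$ in $V$ variables have at most $(22DN)^V$ sign patterns. So the logarithm of the
number of possible $\hat F$, over all controllers and all such frequencies, is at most an absolute
constant times $\mu\log(2npq/\eps)$.

Choose the entries of $M$ to be independent uniform signs. For a fixed $\hat F$, Hoeffding's inequality
bounds the probability that $\langle M,\hat F\rangle\geq\eps pq/4$ by $\exp(-\eps^2pq/32)$, where the
inner product is entrywise. If $\gamma_0$ is small enough, some $M$ therefore satisfies
$\langle M,\hat F\rangle<\eps pq/4$ for all possible $\hat F$. For this $M$, in the Frobenius norm,
\begin{align*}
\|F-M\|^2&\geq\|\bar F-M\|^2\geq pq-2\langle M,\bar F\rangle\\
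&\geq pq-2(\eps pq/4+pq/t)\geq(1-\eps)pq .
\end{align*}
Since $T(\mathrm i\omega)=(F-M)/(1+\mathrm i\omega)$ and $\|M\|^2=pq$, integration over $\omega$
completes the proof.\done

\section{Transmission Delays}\label{delays}

In discrete time only the fastest routes enter $\Psi$. The required dimensions therefore depend on the
delays as well as on the graph. This section illustrates the dependence, assuming scalar channels
throughout.

\subsection{Square Grids}

\begin{proposition}\label{grid}
Let $\N$ be the $\kappa\times\kappa$ grid with arcs in both directions, so that $m=\kappa^2$, and let
time be discrete.
\begin{enumerate}
\item[(i)] If all lags are equal, then $(\sqrt m-1)/4\leq r^*\leq4\sqrt m$.
\item[(ii)] If the arcs along a Hamiltonian path have lag $1$ in both directions and all other arcs have
lag at least $m$, then $\lfloor m/2\rfloor\leq r^*\leq2m+2$.
\item[(iii)] If all lags are $1$, all links have dimension $r$, and
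$4r+1<\lfloor\kappa/2\rfloor^2/\kappa$, then the conclusion of Theorem \ref{thm:main}(ii) holds for the
induced $\ell_2$ norm even when the agents may use time-varying linear systems.
\end{enumerate}
\end{proposition}

\pf{Proposition \ref{grid}}
(i) The rank condition requires $m^2\leq\mu$, so the lower bound follows from (\ref{count}). For the upper
bound use the row and column scheme familiar from parallel matrix-vector multiplication. Forward each
measurement along its row and accumulate each control signal along its column. The gain $M_{jk}$ is applied
where the row of $k$ meets the column of $j$. All routes used are fastest, and no agent sends more than
$2\kappa-1$ different signals. By Remark \ref{affine}, $\rho\leq2\kappa-1$, and Corollary \ref{cor} gives
$r^*\leq4\kappa$.

(ii) Every fastest route follows the Hamiltonian path. The block of $\Psi$ from its first
$\lfloor m/2\rfloor$ agents to the others thus factors through one link and has rank at most $r$. If
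$r<\lfloor m/2\rfloor$, a minor of $\Psi$ vanishes identically and the rank condition fails. The upper bound
follows from $\rho\leq q=m$.

(iii) Consider the sensors with both grid coordinates at most $\lfloor\kappa/2\rfloor$ and the actuators with
both coordinates greater. They form at least $\lfloor\kappa/2\rfloor^4>\mu$ pairs. So some nonzero polynomial
$f$ in these entries satisfies $f(\Psi(\Theta))\equiv0$. Define $M$, $K_0$ and $Q_0$ from this $f$ as in the
proof of Theorem \ref{thm:main}.

Assign the time $a+b$ to the agent at $(a,b)$. Given a time-varying distributed controller, form $\Theta$ from
each agent's gains, at its assigned time, from its current inputs to its control signal and to the next values
of its wires. Each step of a fastest route between a chosen pair raises $a+b$ by one. Hence the controller's
response at actuator $j$ at its assigned time, to a unit pulse at sensor $k$ at its assigned time, is
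$\Psi_{jk}(\Theta)$. For $K_0$ this response is $M_{jk}$. On a finite horizon, $K=Q(I+PQ)^{-1}$ is a continuous
function of the causal operator $Q$, since $P$ is strictly causal. So $Q\to Q_0$ in the induced norm would force
$f(M)=0$, which is false.\done

\subsection{Forwarding and Accumulating Are Not Enough}

In the row and column scheme, each wire either carries one measurement or serves one actuator. The wires in
(\ref{l1}) and (\ref{l2}) need do neither. The following variant of the butterfly network of coding theory shows
that this freedom can save a factor proportional to $m$.

\noindent{\bf Example:} Take agents $1,\ldots,t$, numbered modulo $t\geq3$, and two further agents $a$ and $b$.
Each arc is a link. The arcs $k\to a$, $a\to b$ and $b\to k$ have lag $1$. There is also an arc $k\to j$ of lag
$2$ for each numbered agent $j\notin\{k,k+1\}$. The only fastest path from $k$ to $k+1$ passes through $a\to b$
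and has lag $3$. A wire which carries one measurement or serves one actuator can handle only one of these $t$
pairs. So schemes of that kind need $t=m-2$ wires on $a\to b$.

Nevertheless $\rho\leq3$. Let each numbered agent send its measurement on all of its arcs. Let $a$ send $y_a$,
$\sum_kM_{bk}y_k$ and $\sigma=\sum_kM_{k+1,k}y_k$, where the sums are over the numbered agents. Let $b$ send
$\sigma$, $y_a$ and $y_b$, and let agent $1$ relay $y_b$ to $a$. Each numbered agent $j$ adds $\sigma$ to its
control signal. This contributes $M_{j,j-1}$ to $\Psi_{j,j-1}$. It contributes nothing to any other $\Psi_{jk}$,
because $d_{jk}<3$ for those $k$. The remaining entries are set directly from signals which arrive by fastest
routes. Thus $\Psi=M$, and Remark \ref{affine} and Corollary \ref{cor} give $r^*\leq8$ for every $m$.

\section{Concluding Remarks}

The number of signals needed for stabilization is governed by the fixed spectrum of the process. The number
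needed to lose no performance is governed by the network alone, and Theorem \ref{thm:main} identifies it up to
the gap between $c$ and $2c+2$. Whether the doubling is ever necessary is not settled here.

The lower bounds concern the worst performance criterion, and a particular criterion may need fewer signals.
Apart from Proposition \ref{grid}(iii), they apply only to time-invariant controllers. The construction is a
centralized design which assumes noiseless links and known delays. No attempt has been made to keep the agents'
orders or gains small, and in continuous time higher accuracy calls for faster filters. A quantitative form of
Lemma \ref{inverse}, bounding the norm of the right inverse, would be a natural first step towards a theory which
allows for noise on the links.

\end{document}
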